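# ON THE NON-POLYNOMIALITY OF FULL-MEMORY PROJECTION METHODS AND OF THE LEVEL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normalized system of convex inequalities with Slater margin $\varepsilon$ can be solved in $\varepsilon^{-2}$ steps by projecting onto one perturbed cut at a time. One may instead project onto all the cuts found so far. The corresponding minimization algorithm, the level method, has long been reported to behave like a polynomial method. We prove that neither algorithm is polynomial. The first can need order $\varepsilon^{-2}$ steps in dimension $O(\log^4(1/\varepsilon))$, for every nonincreasing sequence of perturbations in $[0,1]$. The level method, with any fixed parameter, can need order $\varepsilon^{-2}$ steps in dimension $O(\log^3(1/\varepsilon))$, which matches its classical upper bound. The level method, and the first algorithm with a constant perturbation, can also need exponentially many steps in the dimension $n$ when $\log(1/\varepsilon)=O(n)$. In each fixed dimension, however, the first algorithm with perturbation $\varepsilon$ takes polylogarithmically many steps.

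## 1. Introduction

Consider a system of convex inequalities $g_j(x)\le 0$ $(1\le j\le m)$ in $\mathbb R^n$, and put $g=\max_j g_j$. Let $B$ be the Euclidean unit ball. We write $g\in\mathcal G(n,\varepsilon)$ if $g$ is convex and 1-Lipschitz and $g(z)\le-\varepsilon$ for some $z\in B$. Every Lipschitz system with a Slater point has this form after rescaling. All algorithms below start at $x^0=0$. At the iterate $x^k$ they obtain a subgradient $t_k$ and the *cut*

$$\ell_k(x)=g(x^k)+\langle t_k,x-x^k\rangle .$$

Iusem and Moledo [9] showed that Fejér monotone algorithms with a suitably regular linear rate become finitely convergent when iteration $k$ is applied to $g+\varepsilon_k\le0$, with $\varepsilon_k$ decreasing slowly to zero. See [5] for an instance, and [2], [11] for later developments. Their purpose was to preserve the row-action character of an algorithm, and in particular to store only a few vectors. They contrasted this with Shor's method [21], which stores a matrix.

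The difference in speed is large. Projecting $x^k$ onto the half-space $\ell_k+\varepsilon\le 0$ solves the problem in at most $\varepsilon^{-2}$ steps. Shor's ellipsoid method takes $O(n^2\log(1/\varepsilon))$ steps. It is natural to ask whether the restriction on memory is the cause. Without that restriction, the perturbed projection method becomes

$$S_k=\{x:\ \ell_j(x)+\varepsilon_k\le 0\ \ (0\le j\le k)\},\qquad x^{k+1}=P_{S_k}(x^k),\tag{1}$$

where $P$ denotes Euclidean projection, and the algorithm stops when $g(x^k)\le0$. Projections onto polyhedra of cuts go back to Polyak [18] and appear in [6], [7], [17]. We also consider the *anchored* variant $x^{k+1}=P_{S_k}(x^0)$, which has a fixed projection center as in each phase of [3].

The counterpart of (1) for minimizing a convex 1-Lipschitz function $f$ over $B$ is the level method of Lemaréchal, Nemirovskii and Nesterov [12]. Fix $\lambda\in(0,1)$. Let $f_k$ be the maximum of the cuts of $f$ at $x^0,\dots,x^k$, and put $\underline f_k=\min_B f_k$ and $\bar f_k=\min_{j\le k}f(x^j)$. Then

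$$S_k=\{x\in B:\ f_k(x)\le \underline f_k+\lambda(\bar f_k-\underline f_k)\},\qquad x^{k+1}=P_{S_k}(x^k).\tag{2}$$

This method reaches accuracy $\varepsilon$ in $O_\lambda(\varepsilon^{-2})$ steps [12], [16]. In experiments it is reported to need only $O(n\log(1/\varepsilon))$ steps [14], [3]. To our knowledge, a bound polynomial in $n$ and $\log(1/\varepsilon)$ had been neither proved nor refuted.

The lower bound $\Omega(\varepsilon^{-2})$ of Nemirovski and Yudin [15] does not settle this, since it requires dimension of order $\varepsilon^{-2}$. Nor do the exponential lower bounds for the relaxation method [8], for Kelley's method [16, Section 3.3] or for Wolfe's method [4]. The first of these methods discards its cuts, the second has no projection step, and the third solves a different problem.

We prove that no polynomial bound holds for (1) or (2).

- The order $\varepsilon^{-2}$ is attained in polylogarithmic dimension. This holds for (1) with any nonincreasing perturbations in $[0,1]$, and for (2) with any fixed $\lambda$ (Theorems 1 and 2). So, in the worst case, keeping all cuts gains at most a constant factor over the one-cut method above. Shor's method solves the same instances in polylogarithmically many steps.
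- Method (2), and method (1) and its anchored variant with a constant perturbation, can need $2^{(n-3)/2}$ steps when $\log(1/\varepsilon)=O(n)$. They can also need order $\varepsilon^{-2+\delta}$ steps in dimension $O_\delta(\log(1/\varepsilon))$ (Theorem 3).
- For (1) with $\varepsilon_k=\varepsilon$, logarithmic dimension is necessary for the last bound when $\delta<1$. In every fixed dimension the number of steps is polylogarithmic in $1/\varepsilon$ (Theorem 4).

Relaxed and non-Euclidean projections are not considered.

Three earlier ideas enter the proofs. Lemma 2 uses random Fourier features [19], in a way related to low-rank approximation of triangular matrices [1]. Lemma 3 repeats a hard instance inside a larger one, as Klee and Minty did [10]. Lemma 4 uses the averaging argument of Manselli and Pucci [13]. Exponential length bounds of that kind have been announced for self-contracted curves, and we claim no novelty for that lemma.

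## 2. Lower Bounds

A *chain* of length $N$ consists of vectors $u_0,\dots,u_{N-1}$ (the normals), points $y^0=0,y^1,\dots,y^N$, and a vector $w$. We put $s_j(y)=\langle u_j,y-y^j\rangle$ and call $u_j$ *tight* at $y$ if $s_j(y)=1$. The following conditions are required.

(a) $s_j(y^l)\ge0$ for $l<j$, and $s_j(y^l)\ge1$ for $l>j$.

(b) $y^{k+1}-y^k$ is a nonnegative combination of the normals $u_j$, $j\le k$, that are tight at $y^{k+1}$.

(c) $\langle u_j,w\rangle\ge1$ for all $j$.

An *anchored chain* satisfies (b) with $y^{k+1}$ in place of $y^{k+1}-y^k$. By (a) and (b), $y^{k+1}$ is the projection of $y^k$ (of $0$, in the anchored case) onto $\{y: s_j(y)\ge1,\ j\le k\}$. By (a) and (c), $s_j(tw)\ge t$ for $t\ge0$.

The *condition number* of the chain is $\kappa=\|w\|\max_j\|u_j\|\ge1$. We may multiply the points and $w$ by a positive number and divide the normals by it. This changes neither (a)–(c) nor $\kappa$.

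**Lemma 1:** *Suppose that $\mathbb R^n$ contains a chain of length $N$ and condition number $\kappa$.*

*(i) Let $0<\varepsilon\le 1/(2\kappa)$ and $\varepsilon_k=\bar\varepsilon\ge 0$ for all $k$. There are $g\in\mathcal G(n,\varepsilon)$ and a choice of subgradients such that (1) gives $g(x^k)=\varepsilon$ for $k<N$. An anchored chain gives the same conclusion for the anchored algorithm.*

*(ii) Let $0<\varepsilon\le\sqrt\lambda(1-\lambda)/(2\kappa)$. There are a convex 1-Lipschitz $f$ on $\mathbb R^{n+1}$ with $\min_Bf=0$, and a choice of subgradients, such that (2) gives $f(x^k)\ge\varepsilon$ for $k<N+2$.*

*If $s_j(y^l)>0$ for all $l<j$, then $g$ and $f$ are differentiable at these iterates.*

**Proof:** (i) Put $d=\varepsilon+\bar\varepsilon$ and scale the chain so that $\max\|u_j\|=1/d$. Let $g=\max_j(\varepsilon-ds_j)$. This function is 1-Lipschitz. The point $z=2\vareps w/d$ has norm $2\varepsilon\kappa\le1$ and satisfies $g(z)\le-\varepsilon$.

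By (a), $g(y^k)=\varepsilon$ and the $k$-th affine piece is active at $y^k$. Taking that piece as the cut gives $S_k=\{s_j\ge1,\ j\le k\}$. Hence $x^k=y^k$ by induction.

(ii) Scale the chain so that $\|w\|=\sqrt\lambda(1-\lambda)/2$. Put $\xi^*=(1-\lambda)/2$ and $\mu=\varepsilon/(\sqrt\lambda\,\xi^*)$, and define

$$f(\xi,y)=\max\Big\{\mu|\xi-\xi^*|,\ \max_j\big[\varepsilon-(1-\lambda)\varepsilon s_j(y)\big]\Big\}.$$

The hypothesis on $\varepsilon$ makes every slope at most 1. Also $f\ge0$, with equality at $(\xi^*,w/(1-\lambda))\in B$.

At $y=0$ the inner maximum equals $\varepsilon<\mu\xi^*$. So the first cut is $\mu(\xi^*-\xi)$, and $x^1=(2\xi^*,0)$. The second cut is $\mu(\xi-\xi^*)$. From then on $\underline f_k=0$. Thus $x^2=((1+\lambda)\xi^*,0)$, where the first term of $f$ equals $\sqrt\lambda\,\varepsilon<\varepsilon$.

As long as the subsequent values equal $\varepsilon$, the level is $\lambda\varepsilon$. The set $S_{k+2}$ is then the intersection of $B$ with the product

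$$\{\xi:\ \mu|\xi-\xi^*|\le\lambda\varepsilon\}\times\{y:\ s_j(y)\ge1,\ j\le k\}.$$

The projection onto this product has $y=y^{k+1}$ and $0\le\xi\le1-\lambda$. Since $w$ lies in the second factor for every $k$, we have $\|y^{k+1}-w\|\le\|w\|$. So the projection has squared norm at most $(1-\lambda)^2(1+\lambda)<1$, and it is therefore the next iterate. By induction $f(x^{k+2})=\varepsilon$ for $k<N$.

Under the strict inequalities only one affine piece is active at each of these iterates. ∎

**Remark.** Ties between subgradients can always be removed, with an arbitrarily small change in the values. Keep the slopes and choose the intercepts successively, so that the $k$-th piece has value $\varepsilon-\sigma^{N-k}$ at the corresponding perturbed point $\tilde y^k$. Projection onto a polyhedron with fixed normals is Lipschitz in the point and the right-hand side. Hence $\|\tilde y^k-y^k\|=O(\sigma^{N-k+1})$ as $\sigma\downarrow0$.

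For $l<k$ and small $\sigma$, the $k$-th piece at $\tilde y^l$ is then at most

$$\varepsilon-\sigma^{N-k}+O(\sigma^{N-k+1})<\varepsilon-\sigma^{N-l}.$$

All pieces remain at most $\varepsilon$ at $0$, so the rest of the proof is unchanged.

We now construct long chains in low dimension. The classical example has orthonormal normals. It satisfies (a) with equality, so it leaves no room for errors in the inner products. We use normals for which only the last two are tight at each step and all other inequalities hold with a fixed margin. That margin survives a drastic reduction of dimension. The numbers $\eta_k$ below will accommodate decreasing perturbations.

**Lemma 2:** *There are absolute constants $\eta\in(0,1/2]$ and $C_0$ with the following property. Let $N\ge1$, and let $\eta_1,\dots,\eta_{N-1}\ge0$ have sum at most $\eta$. In dimension at most $C_0\log^3(2N)$ there are vectors $u_0,\dots,u_{N-1},w$ and points $y^0=0,\dots,y^N$ such that:*

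*(i) $\|u_j\|\le2$, $\langle u_j,w\rangle=1$ and $\|w\|^2\le C_0N$;*

*(ii) $y^{k+1}-y^k$ is a positive combination of $u_k$ and $u_{k-1}$ (of $u_0$ alone if $k=0$);*

*(iii) $s_j(y^l)>0$ for $l<j$, and*

$$s_j(y^{j+1})=1,\qquad s_j(y^{j+2})=1-\eta_{j+1},\qquad s_j(y^l)\ge1\quad(l\ge j+3).$$

**Proof:** Until the last step we take all $\eta_k=0$.

*Step 1: the model in high dimension.* Let $r(0)=1$, $r(\pm1)=-\frac14$, $r(\pm2)=\frac18$, and $r(i)=0$ otherwise. Then

$$r(i)=\frac1\pi\int_0^\pi\rho(\phi)\cos(i\phi)\,d\phi,\qquad \rho(\phi)=1-\tfrac12\cos\phi+\tfrac14\cos2\phi\in[\tfrac14,\tfrac74].$$

Suppose that $\langle u_j,u_k\rangle=r(k-j)$. Define $y^{k+1}=y^k+v_k$, where $v_0=u_0$ and $v_k=(16u_k+4u_{k-1})/15$ for $k\ge1$. For $k\ge1$ we have

| $k-j$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | otherwise |
|---|---|---|---|---|---|---|---|
| $\langle u_j,v_k\rangle$ | $2/15$ | $-7/30$ | $1$ | $0$ | $1/15$ | $1/30$ | $0$ |

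The different first step gives $s_1(y^0)=1/4$ and $s_2(y^0)=13/120$. Summing the table in the other cases, we get $s_j(y^{j+1})=s_j(y^{j+2})=1$ and

$$s_j(y^l)\ge\tfrac1{10}\quad(l<j),\qquad s_j(y^l)\ge\tfrac{16}{15}\quad(l\ge j+3).\tag{3}$$

*Step 2: reduction of dimension.* Fix a small absolute constant $\delta>0$ and put $Z=\log(1+\pi N)$. Draw $\phi_1,\dots,\phi_d$ independently from the density $q(\phi)=1/[Z(\phi+1/N)]$ on $[0,\pi]$. Put $\omega_a=\rho(\phi_a)/(\pi q(\phi_a))$ and

$$u_k=\Big(\big(\sqrt{\omega_a/d}\,\cos k\phi_a,\ \sqrt{\omega_a/d}\,\sin k\phi_a\big)_{a=1}^d,\ \sqrt{\delta/N}\Big)\in\mathbb R^{2d+1}.$$

Let $w=(0,\dots,0,\sqrt{N/\delta})$. Then $\langle u_j,u_k\rangle=\tilde r(k-j)$, where

$$\tilde r(i)=\frac1d\sum_{a=1}^d\omega_a\cos(i\phi_a)+\frac\delta N .$$

Let $I\subset[-N,N]$ be an interval of at most $N$ integers. We have

$$\Big|\sum_{i\in I}\cos(i\phi)\Big|\le\min\{N,\pi/\phi\}\le\frac{\pi+1}{\phi+1/N}.$$

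So the variables $\omega_a\sum_{i\in I}\cos(i\phi_a)$ are bounded by $3Z$ in absolute value. Their mean is $\sum_{i\in I}r(i)$. By Hoeffding's inequality, their average differs from the mean by more than $\delta$ with probability at most $2\exp(-d\delta^2/(18Z^2))$.

There are at most $(2N+1)^2$ such intervals. Hence, for some $d=O(\delta^{-2}\log^3(2N))$, the frequencies can be chosen so that

$$\Big|\sum_{i\in I}\big(\tilde r(i)-r(i)\big)\Big|\le2\delta\qquad\text{for all such }I.\tag{4}$$

This gives (i).

*Step 3: the points.* Put $v_0=u_0/\tilde r(0)$ and $v_k=\alpha u_k+\beta u_{k-1}$ for $k\ge1$. Here $\alpha,\beta$ are determined by $\langle u_k,v_k\rangle=1$ and $\langle u_{k-1},v_k\rangle=0$. They do not depend on $k$, and by (4) they are within $O(\delta)$ of $16/15$ and $4/15$.

Each $s_j(y^l)$ is a linear combination of at most three interval sums of $\tilde r$, with coefficients $\pm\alpha$, $\pm\beta$, $\pm1/\tilde r(0)$. By (4), it differs from its value in Step 1 by $O(\delta)$, uniformly in $j$, $l$ and $N$. For small $\delta$, (3) therefore holds with the bounds $1/20$ and $21/20$.

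*Step 4: the numbers $\eta_k$.* For $k\ge1$, replace $v_k$ by the vector in the span of $u_k,u_{k-1}$ whose inner products with them are $1$ and $-\eta_k$. Its two coefficients change by $O(\eta_k)$. So every point, and every $s_j(y^l)$, changes by $O(\sum\eta_k)=O(\eta)$. For small $\eta$ we obtain (ii) and the inequalities in (iii). The equalities in (iii) hold by construction. ∎

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le c$, let $\{\varepsilon_k\}$ be any nonincreasing sequence of nonnegative numbers, and let*

$$n\ge C\log^3(1/\varepsilon)\,\log(2+\varepsilon_0/\varepsilon).$$

*Then there is a maximum of affine functions $g\in\mathcal G(n,\varepsilon)$ for which algorithm (1) gives $g(x^k)\ge\varepsilon$ for all $k<\lfloor c\varepsilon^{-2}\rfloor$. For these $k$, the set $S_k$ is nonempty and $g$ is differentiable at $x^k$. The iterates do not change if any cuts other than the last two are discarded.*

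**Proof:** Let $N=\lfloor c\varepsilon^{-2}\rfloor$. Divide $\{0,\dots,N-1\}$ into $O(\log(2+\varepsilon_0/\varepsilon))$ consecutive blocks, on each of which $\varepsilon+\varepsilon_k$ varies by a factor at most $e^\eta$. Give block $b$ its own group of coordinates $x_{(b)}$. Choose numbers $\theta_b\in[\varepsilon,2\varepsilon]$ that decrease strictly with $b$.

Fix a block and renumber its indices from zero. Put $d_k=\theta_b+\varepsilon_k$ and $\eta_k=1-d_k/d_{k-1}$. Since $\eta_k\le\log(d_{k-1}/d_k)$, we have $\sum\eta_k\le\eta$. Apply Lemma 2 and define

$$\ell_j(x)=\theta_b-d_j\,s_j\big(x_{(b)}/(2d_0)\big),\qquad z_{(b)}=12\varepsilon w.$$

Since $\frac14\le d_j/(2d_0)\le\frac12$, each $\ell_j$ is 1-Lipschitz and satisfies $\ell_j(z)\le\theta_b-3\varepsilon\le-\varepsilon$. Summing over the blocks gives $\|z\|^2\le144C_0\varepsilon^2N\le1$ for small $c$. So the maximum $g$ of all the pieces belongs to $\mathcal G(n,\varepsilon)$.

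We claim that during block $b$ the coordinates $x_{(b)}$ run through the points $2d_0y^k$, while all other coordinates stay fixed. Suppose this holds up to the $k$-th point of the block. There $\ell_k=\theta_b$. Earlier pieces are nonpositive. Later pieces are less than $\theta_b$, by Lemma 2(iii) and the choice of the numbers $\theta_b$. Hence $\ell_k$ is the only active piece, and it is the new cut.

At the proposed next point, Lemma 2(iii) gives

$$\ell_k=-\varepsilon_k,\qquad \ell_{k-1}=\theta_b-d_{k-1}(1-\eta_k)=-\varepsilon_k,\qquad \ell_j\le-\varepsilon_j\le-\varepsilon_k\quad(j\le k-2).$$

The cuts from earlier blocks remain satisfied, because the perturbations do not increase. By Lemma 2(ii), the step is a positive combination of the inward normals of the last two cuts, or of the last cut alone if $k=0$. Thus the proposed point is the projection onto $S_k$. It is also the projection onto any polyhedron obtained by discarding older cuts. ∎

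**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\lambda\in(0,1)$, let $\varepsilon>0$ be sufficiently small in terms of $\lambda$, and let $n\ge C\log^3(1/\varepsilon)$. Then there is a 1-Lipschitz maximum of affine functions $f$ on $\mathbb R^n$ for which the level method (2) gives*

$$f(x^k)-\min_Bf\ge\varepsilon\qquad\text{for all }k\le c\,\lambda(1-\lambda)^2\varepsilon^{-2}.$$

*Moreover, $f$ is differentiable at these iterates.*

**Proof:** With all $\eta_k=0$, Lemma 2 gives a chain with $\kappa\le2\sqrt{C_0N}$ and $s_j(y^l)>0$ for $l<j$. Take $N=\lfloor\lambda(1-\lambda)^2/(16C_0\varepsilon^2)\rfloor$ and apply Lemma 1(ii). ∎

These examples take $\exp(\Omega(n^{1/3}))$ steps. For a bound exponential in $n$, we run a chain several times in the same subspace. Between two runs, two extra cuts force a long step that makes all the cuts of the finished run slack. We need one more condition, which is also invariant under scaling:

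(d) $|\langle u_j,y^l\rangle|\le\langle u_j,w\rangle$ and $0\le\langle w,y^l\rangle\le\|w\|^2$ for all $j,l$.

**Lemma 3:** *Suppose that $\mathbb R^n$ contains a chain of length $N$ and condition number $\kappa$ satisfying (d). Let $L\ge2$ be an integer. Then $\mathbb R^{n+2(L-1)}$ contains a chain satisfying (d), of length at least $LN$ and condition number at most $51\sqrt L\,\kappa$. The same holds for anchored chains.*

**Proof:** Scale so that $\|w\|=1$ and let $E=w^\perp$. In $E\oplus\mathbb Rw$ write $u_j=(p_j,\beta_j)$ and $y^l=(q^l,\tau_l)$. By (c) and (d),

$$\beta_j\ge1,\qquad 0\le\tau_l\le1,\qquad|\langle p_j,q^l\rangle|\le2\beta_j.\tag{5}$$

The new space has coordinates $(q,a_1,\dots,a_L,b_1,\dots,b_{L-1})$, with $q\in E$. Let $e_i$ and $e_i'$ be the unit vectors for $a_i$ and $b_i$, and let $e_0=0$.

For ordinary chains put $(c_i,\sigma_i)=(0,1)$ for odd $i$ and $(c_i,\sigma_i)=(q^N,-1)$ for even $i$, so that $c_{i+1}=c_i+\sigma_iq^N$. For anchored chains put $(c_i,\sigma_i)=(0,1)$ for all $i$.

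The new chain has $L$ rounds. Throughout round $i$ we have $a_h=15$ and $b_h=1$ for $h<i$, and $a_h=b_h=0$ for $h>i$. The round has three parts.

1. It visits the points with $q=c_i+\sigma_iq^j$, $a_i=\tau_j$ and $b_i=0$, for $0\le j\le N$. For $j<N$ the normal at the $j$-th point is
$$u_{ij}=\sigma_ip_j+\beta_j\big(e_i-\tfrac12e_{i-1}\big).$$
2. At the last of these points the normal is $u_i'=e_i'$. The next point differs only in having $b_i=1$.
3. At that point the normal is $u_i''=e_i/(15-\tau_N)-e_i'$. The following point is the first one of round $i+1$.

Round $L$ has only the first part. The length is $LN+2(L-1)$, and the dimension is as stated.

*Condition (a).* The functions $s$ belonging to $u_i'$ and $u_i''$ are

$$b_i\qquad\text{and}\qquad\frac{a_i-\tau_N}{15-\tau_N}+1-b_i .$$

Each is nonnegative at all earlier points, where $b_i=0$ and $a_i\ge0$. Each equals 1 at all later points.

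The function belonging to $u_{ij}$ is

$$\langle\sigma_ip_j,\,q-c_i-\sigma_iq^j\rangle+\beta_j(a_i-\tau_j)+\tfrac12\beta_j(15-a_{i-1}),$$

with the last term omitted if $i=1$. Within round $i$ it takes the old values $s_j(y^l)$, the value $s_j(y^N)$ being repeated in part 3. By (5), its first term has absolute value at most $6\beta_j$ at every point of the new chain.

Before round $i$ we have $a_i=0$ and $a_{i-1}\le1$, so the function is at least $(-6-1+7)\beta_j=0$. After round $i$ it is at least $(-6+14)\beta_j\ge1$.

*Condition (b).* The normals $u_h'$ and $u_h''$ stay tight at all later points. The cone they generate contains $e_h'$ and $e_h=(15-\tau_N)(u_h'+u_h'')$.

Consider a nonnegative combination $\sum\mu_ju_j$ of tight normals of the old chain. Its image in round $i$ is

$$\sum_j\mu_j(\sigma_ip_j+\beta_je_i)=\sum_j\mu_ju_{ij}+\tfrac12\Big(\sum_j\mu_j\beta_j\Big)e_{i-1},$$

which is a nonnegative combination of tight normals of the new chain.

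For ordinary chains this covers the steps of part 1. The other two steps are $e_i'$ and $(15-\tau_N)e_i$, and both lie in the required cones.

For anchored chains, each point of round $i$ is the image of an old point, plus $\sum_{h<i}(15e_h+e_h')$, plus $e_i'$ in part 3. Each summand lies in the cone of the tight normals. At the first point of a round the old point is $0$.

*Conditions (c) and (d).* Put $w'=45\sum_ie_i+\sum_ie_i'$. The inner products of $u_{ij}$, $u_i'$, $u_i''$ with $w'$ are at least $22\beta_j$, $1$, $2$, respectively. Their inner products with any point of the chain have absolute value at most $19\beta_j$, $1$, $2$. The second part of (d) follows from $0\le a_i\le15$ and $0\le b_i\le1$.

Finally, $\|w'\|^2\le2026L$, and every new normal has squared norm at most $\frac54\kappa^2$. So the new condition number is at most $51\sqrt L\,\kappa$. ∎

**Corollary 1.** *For all integers $L\ge2$ and $p\ge0$, the space of dimension $1+2(L-1)p$ contains a chain and an anchored chain of length at least $L^p$ and condition number at most $(51\sqrt L)^p$.*

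**Proof:** Start from $n=N=1$ and $u_0=y^1=w=1$, and apply Lemma 3 $p$ times. ∎

**Theorem 3.** *Consider algorithm (1) or its anchored variant, with any constant perturbation. Take the worst case over $g\in\mathcal G(n,\varepsilon)$ and over the choice of subgradients.*

*(i) If $n\ge2$ and $\varepsilon=9^{-n}$, the number of steps is at least $2^{(n-3)/2}$.*

*(ii) For each $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ such that the number of steps is at least $c_\delta\varepsilon^{-2+\delta}$ whenever $\varepsilon$ is sufficiently small and $n\ge C_\delta\log(1/\varepsilon)$.*

*The same bounds hold for the worst-case number of steps that the level method (2) needs to reach an error below $\varepsilon$. In that case (i) holds with $\varepsilon=\sqrt\lambda(1-\lambda)9^{-n}$, and the constants in (ii) also depend on $\lambda$.*

**Proof:** For (i), take $L=2$ and $p=\lfloor n/2\rfloor-1$ in Corollary 1. The dimension is at most $n-1$, and the condition number is at most $73^p\le9^{n-2}$. Apply Lemma 1.

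For (ii), fix $L$ with $(51\sqrt L)^{2-\delta}\le L$. Let $\kappa_0$ be the largest condition number allowed by Lemma 1. It is a constant multiple of $1/\varepsilon$. Take the largest $p$ with $(51\sqrt L)^p\le\kappa_0$. Then $L^p\ge\kappa_0^{2-\delta}/L$, and the dimension is $O_\delta(\log(1/\varepsilon))$. ∎

By the Remark after Lemma 1, these step counts do not rely on ties between subgradients, apart from an arbitrarily small change in the accuracy for (2).

## 3. Upper Bounds

We now show that the dimension has to grow in such examples. Throughout this section $g\in\mathcal G(n,\varepsilon)$ with $\varepsilon\le1$, and algorithm (1) is run with $\varepsilon_k=\varepsilon$ and arbitrary subgradients. Suppose that $g(x^k)>0$ for $k<N$. Put

$$h_j=\ell_j+\varepsilon,\qquad d_j=h_j(x^j),\qquad v_k=x^{k+1}-x^k .$$

The sets $S_k$ decrease and contain $z$. Hence

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\|v_k\|^2,\qquad \varepsilon<d_k\le\|v_k\|\le1.\tag{6}$$

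For $j,l<N$, convexity of $g$ and the definition of the algorithm give

$$h_j(x^l)\le d_l,\qquad\text{and}\qquad h_j(x^l)\le0\ \text{ if }j<l.\tag{7}$$

By the optimality conditions and Carathéodory's theorem, $v_k=-\sum_{j\in A_k}\mu_{kj}t_j$. Here $A_k\subset\{0,\dots,k\}$ has at most $n$ elements, $\mu_{kj}>0$, and $h_j(x^{k+1})=0$ for $j\in A_k$. Therefore

$$\sum_{j\in A_k}\mu_{kj}h_j(x)=\langle v_k,x^{k+1}-x\rangle\qquad\text{for all }x.\tag{8}$$

Put $\Gamma=2\cdot8^n$ and $H=8n(n+1)\Gamma$.

**Lemma 4:** *If $0\le p<l\le N$, then $\sum_{k=p}^{l-1}\|v_k\|\le\Gamma\|x^l-x^p\|$.*

**Proof:** For $k<i$ we have $x^i\in S_k$, so $\langle v_k,x^i-x^{k+1}\rangle\ge0$. In particular, $\|x^i-x^k\|$ is nonincreasing in $k\le i$. It follows that $\langle x^i-x^k,x^{i'}-x^k\rangle\ge0$ whenever $k<i\le i'$. Thus the cone

$$K_k=\{\xi:\ \langle\xi,x^i-x^k\rangle\ge0\ \ (k<i\le l)\}$$

contains its dual cone. By Moreau's decomposition, $B\subset(K_k\cap B)-(K_k\cap B)$. The Rogers–Shephard inequality [20] states that $\operatorname{vol}(Q-Q)\le\binom{2n}{n}\operatorname{vol}Q$ for every convex body $Q\subset\mathbb R^n$. So $\operatorname{vol}(K_k\cap B)\ge4^{-n}\operatorname{vol}B$.

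For $\xi\in2B$ let $\psi_k(\xi)=\min_{k\le i\le l}\langle\xi,x^i\rangle$. This is nondecreasing in $k$, and $\psi_l-\psi_p\le2\|x^l-x^p\|$. On the set $v_k/\|v_k\|+(K_k\cap B)$ we have $\psi_{k+1}-\psi_k\ge\|v_k\|$. That set occupies a fraction at least $8^{-n}$ of $2B$. Average over $\xi\in 2B$ and sum over $k$. ∎

The next lemma finds a long stretch of steps in which moving away from an earlier iterate requires an active cut from before the stretch. An *interval* is a set of consecutive indices in $\{0,\dots,N-1\}$.

**Lemma 5:** *There is $M=O_n(\log^2(2/\varepsilon))$ with the following property. Every interval $I$ with $|I|\ge M$ contains an index $p$, and an interval $I'$ to the right of $p$ with $|I'|\ge|I|/M$, such that*

$$\langle v_k,x^l-x^p\rangle\le\frac{n+1}H\|v_k\|\,\|x^l-x^p\|\tag{9}$$

*whenever $k,l\in I'$ and $A_k$ does not meet $[p,\min I')$.*

**Proof:** Divide $I$ into pieces, starting a new piece whenever $d_l$ falls below half its value at the start of the current one. By (6) there are $O(\log(2/\varepsilon))$ pieces. In a piece that starts at $p$ we have $d_l\ge d_p/2$.

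For $l>p$ in that piece, the sum $\sum_{p\le k<l}\|v_k\|$ lies in $[\varepsilon,2\Gamma]$. Group these $l$ into $O_n(\log(2/\varepsilon))$ intervals $J$, on each of which the sum stays in a range $[\Gamma D,\Gamma D+D/H]$ for some $D>0$. By Lemma 4,

$$\|x^l-x^p\|\ge D,\qquad\|x^l-x^{l'}\|\le D/H\qquad(l,l'\in J).\tag{10}$$

Call $j\in J$ *heavy* if, for some $k$ with $k,k+1\in J$, the index $j$ has the largest multiplier in $A_k\cap J$ and $\mu_{kj}d_p>\|v_k\|D/H$. We claim that $J$ has at most $(2n+3)^{n+1}$ heavy indices.

Let $j$ be heavy and evaluate (8) at $x^l$, $l\in J$. The right side is at least $-\|v_k\|D/H$. By (7), the terms with index less than $\min J$ are nonpositive, and each other term is at most $\mu_{kj}d_l$. Hence

$$h_j(x^l)\ge-d_p-(n-1)d_l\ge-(n+1)d_l .$$

So the vectors $(h_j(x^l)/d_l)_{l\in J}$, for heavy $j$, have sup norm at most $n+1$. They lie in a space of dimension at most $n+1$, because the $h_j$ are affine. For $j<j'$, the two vectors differ by at least 1 in coordinate $j'$, by (7). Comparing volumes of balls in that space proves the claim.

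Now remove from $I$ the starting indices $p$, the heavy indices, and the last index of each $J$. This removes $O_n(\log^2(2/\varepsilon))$ indices and leaves $O_n(\log^2(2/\varepsilon))$ intervals. Let $I'$ be the longest one, with its corresponding $p$, $J$ and $D$. For a suitable $M$ of the stated order, $|I'|\ge|I|/M$.

Let $k\in I'$, and suppose that $A_k$ misses $[p,\min I')$. Then every $j\in A_k$ with $j\ge p$ lies in $I'$. The one with the largest multiplier is not heavy, so all of them satisfy $\mu_{kj}d_p\le\|v_k\|D/H$. By (7) and (8),

$$\langle v_k,x^{k+1}-x^p\rangle\le n\|v_k\|D/H .$$

Together with (10) this gives (9). ∎

**Theorem 4.** *Let $0<\varepsilon\le1$ and $g\in\mathcal G(n,\varepsilon)$. With $\varepsilon_k=\varepsilon$ and arbitrary subgradients, algorithm (1) stops after at most*

$$\min\Big\{\varepsilon^{-2},\ \ 4\cdot8^n\varepsilon^{-1},\ \ C_n\log^{2\nu}(2/\varepsilon)\Big\}$$

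*steps. Here $C_n$ depends only on $n$, and $\nu=4n(2n\Gamma+1)+1$.*

**Proof:** The first bound follows from (6). The second follows from (6) and Lemma 4, since $\|x^N-x^0\|\le2$.

For the third, suppose that $N\ge M^\nu$. Starting from $I_0=\{0,\dots,N-1\}$, apply Lemma 5 $\nu$ times. We obtain nonempty intervals $I_0\supset I_1\supset\dots\supset I_\nu$ and indices $p_i\in I_{i-1}$ with $p_i<\min I_i$. Fix $l\in I_\nu$, and let $a_i$ be the unit vector in the direction of $x^l-x^{p_i}$. Write $t_+=\max\{t,0\}$.

The ranges $[p_i,\min I_i)$ are disjoint, so each $A_k$ meets at most $n$ of them. If $p_j\le k<l$, then $k\in I_i$ for all $i<j$, and (9) gives

$$\sum_{i<j}\langle v_k,a_i\rangle_+\le\Big(n+\frac{\nu(n+1)}H\Big)\|v_k\| .$$

Sum over these $k$, divide by $\|x^l-x^{p_j}\|$, and use Lemma 4. This gives $\sum_{i<j}\langle a_j,a_i\rangle_+\le n\Gamma+\nu/(8n)$. Consequently

$$\sum_{i,j}\langle a_i,a_j\rangle_+\le\nu+2\nu n\Gamma+\frac{\nu^2}{4n}.\tag{11}$$

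On the other hand, $\sum_{i,j}\langle a_i,a_j\rangle\ge0$. Also $\sum_{i,j}\langle a_i,a_j\rangle^2\ge\nu^2/n$, because the Gram matrix has trace $\nu$ and rank at most $n$. Since $t_+\ge(t+t^2)/2$ on $[-1,1]$, the left side of (11) is at least $\nu^2/(2n)$. Thus $\nu\le4n(2n\Gamma+1)$, which contradicts the definition of $\nu$. So $N<M^\nu$. ∎

For algorithm (1) with $\varepsilon_k=\varepsilon$, the worst case therefore has three regimes:

- It is polylogarithmic in $1/\varepsilon$ in every fixed dimension.
- For fixed $0<\delta<1$, it first reaches order $\varepsilon^{-2+\delta}$ in dimension $\Theta_\delta(\log(1/\varepsilon))$.
- It is $\Theta(\varepsilon^{-2})$ from dimension $C\log^3(1/\varepsilon)$ on.

We have not proved the two dimension-dependent upper bounds for method (2), whose sets $S_k$ need not be nested.

## References

[1] Alon, N., Lee, T., Shraibman, A., Vempala, S., *The approximate rank of a matrix and its algorithmic applications*. Proc. 45th STOC: 675-684 (2013).

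[2] Behling, R., Bello-Cruz, Y., Iusem, A.N., Liu, D., Santos, L.-R., *A finitely convergent circumcenter method for the convex feasibility problem*. arXiv:2308.09849.

[3] Ben-Tal, A., Nemirovski, A., *Non-Euclidean restricted memory level method for large-scale convex optimization*. Math. Prog. 102: 407-456 (2005).

[4] De Loera, J.A., Haddock, J., Rademacher, L., *The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential*. SIAM J. Comput. 49: 138-169 (2020).

[5] De Pierro, A.R., Iusem, A.N., *A finitely convergent "row-action" method for the convex feasibility problem*. Appl. Math. Optim. 17: 225-235 (1988).

[6] Devanathan, N., Boyd, S., *Polyak minorant method for convex optimization*. J. Optim. Theory Appl. (2024).

[7] Fukushima, M., *A finitely convergent algorithm for convex inequalities*. IEEE Trans. Automat. Control 27: 1126-1127 (1982).

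[8] Goffin, J.-L., *On the non-polynomiality of the relaxation method for systems of linear inequalities*. Math. Prog. 22: 93-103 (1982).

[9] Iusem, A.N., Moledo, L., *On finitely convergent iterative methods for the convex feasibility problem*. Bol. Soc. Brasil. Mat. 18 (1987).

[10] Klee, V., Minty, G.J., *How good is the simplex algorithm?* In: Inequalities III, Academic Press: 159-175 (1972).

[11] Kolobov, V.I., Reich, S., Zalas, R., *Finitely convergent iterative methods with overrelaxations revisited*. arXiv:2102.00471.

[12] Lemaréchal, C., Nemirovskii, A., Nesterov, Yu., *New variants of bundle methods*. Math. Prog. 69: 111-147 (1995).

[13] Manselli, P., Pucci, C., *Maximum length of steepest descent curves for quasi-convex functions*. Geom. Dedicata 38: 211-227 (1991).

[14] Nemirovski, A., *Efficient Methods in Convex Programming*. Lecture notes, Technion (1994/95).

[15] Nemirovski, A., Yudin, D., *Problem Complexity and Method Efficiency in Optimization*. Wiley (1983).

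[16] Nesterov, Yu., *Introductory Lectures on Convex Optimization*. Kluwer (2004).

[17] Pang, C.H.J., *Improved analysis of algorithms based on supporting halfspaces and quadratic programming for the convex intersection and feasibility problems*. arXiv:1406.4008.

[18] Polyak, B.T., *Minimization of unsmooth functionals*. USSR Comp. Math. Math. Phys. 9(3): 14-29 (1969).

[19] Rahimi, A., Recht, B., *Random features for large-scale kernel machines*. Adv. Neural Inf. Process. Syst. 20 (2007).

[20] Rogers, C.A., Shephard, G.C., *The difference body of a convex body*. Arch. Math. 8: 220-233 (1957).

[21] Shor, N.Z., *Cut-off method with space extension in convex programming problems*. Kibernetika 13(1): 94-95 (1977).
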